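# Lower Bounds on First-Order Methods for Approximate Equilibrium Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods reduce the Nash gap of a two-player zero-sum extensive-form game at rate $1/T$. Kroer, Farina and Sandholm extended them to games with trembles. They measured refinement by the largest regret at any information set, conditional on reaching it. We prove that this quantity is harder to reduce than the Nash gap, for methods that access the payoffs only through gradients.

Suppose chance deals each player a type, every type has probability at least $p$, and each player then picks one of two actions. Nash gap $\epsilon$ takes $O(1/\epsilon)$ gradient queries. For small $\epsilon$ and $p\le\epsilon^3$, the deterministic query complexity of regret $\epsilon$ at every information set is $\Theta(\epsilon^{-1}\log(1/p))$. With a number of actions polynomial in this bound, the lower bound also holds for randomized algorithms, and is tight up to a logarithmic factor.

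Trembles cause the same difficulty as rare types. We construct games with at most $d$ player moves per play in which an exact Nash equilibrium takes one query. Finding a fully mixed profile with small regret $\epsilon$ at every information set takes $\Omega(d\,\epsilon^{-1}\log(1/\epsilon))$ queries, even with randomization.

## 1 Introduction

Large zero-sum extensive-form games are usually solved by iterative methods, such as counterfactual regret minimization (CFR) [Zinkevich et al., 2007] and the excessive gap technique (EGT) [Nesterov, 2005; Hoda et al., 2010]. Their guarantees concern the Nash gap, which discounts each error by the probability that it matters. A profile with a tiny gap can therefore play very badly after a rare chance event or an opponent's mistake.

Refinements such as extensive-form perfect equilibrium [Selten, 1975] ask for sensible play everywhere. They can be computed by linear programming [Miltersen and Sørensen, 2010; Farina and Gatti, 2017]. To reach larger games, Kroer, Farina and Sandholm [2017] ran EGT on the game in which every action has probability at least $\xi$. Their $O(1/\epsilon)$ bound for the gap of that game does not depend on $\xi$. Their experiments also track the *maximum information-set regret*, and find that it falls with little cost to overall convergence. Farina et al. [2017] and Ren et al. [2025] use this measure, or a one-step version of it, for variants of CFR. Bernasconi et al. [2022] study vanishing perturbations.

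A gap bound controls the regret at an information set of probability $p$ only after division by $p$. It thus gives an iteration bound proportional to $1/(p\epsilon)$, where $p$ can be as small as $\xi$ raised to the depth. One might hope that a better smoothing function, or a schedule for $\xi$, would remove the dependence on $p$.

In this paper, we show that no gradient-based method can remove it. In games with private types and one move per player, we prove lower bounds of order $\epsilon^{-1}\log(1/p)$ for small $\epsilon$ and $p\le\epsilon^3$. Two actions suffice against deterministic algorithms (Theorem 2), and polynomially many against randomized ones (Theorem 5). Reweighting the entropy smoothing attains these bounds in such games, up to the logarithm of the number of actions (Theorem 7). We also give a lower bound in deeper games, where the small probabilities come from the players' mistakes (Theorem 6).

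We know of no earlier query lower bound specific to information-set regret. The closest results are for matrix games, where the complexity is $\tilde\Theta(\epsilon^{-2/3})$. The deterministic lower bound there is due to Kornowski and Shamir [2024], the randomized one to Wu and Fang [2026], and the upper bound to Karmarkar et al. [2026]. For Euclidean saddle-point problems, Ouyang and Xu [2021] prove $\Omega(1/\epsilon)$ bounds, and bounds of the form "condition number times a logarithm" are known under strong convexity [Ibrahim et al., 2020; Zhang et al., 2022]. Our problem has no strong convexity, and every profile with small regret is an acceptable answer.

Our games use the information structure of Rubinstein's [1989] electronic mail game, in which behavior spreads along a chain of types; see also Morris et al. [1995]. The main new step shows that it still spreads in a zero-sum game, even when the regret allowed to each type is comparable to its entire incentive. We combine this with a resisting oracle [Nemirovski and Yudin, 1983]. For randomized algorithms we use pointer chasing [Nisan and Wigderson, 1993] and a hybrid argument in the style of Bennett et al. [1997].

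## 2 Preliminaries

Games are finite, two-player and zero-sum, with perfect recall and payoffs in $[-1,1]$. In the sequence form [von Stengel, 1996], Player 1 maximizes $x^\top Ay$. The *Nash gap* of a profile is the sum of the two players' gains from best responding. Logarithms are natural.

### 2.1 Information-Set Regret and Gradient Queries

**Definition 1.** Suppose a profile reaches every information set with positive probability. The *regret* at an information set $I$ is the most its owner can gain by changing her play from $I$ onward, conditional on reaching $I$. The profile is *$\epsilon$-refined* if every information set has regret at most $\epsilon$.

This is the measure of Kroer et al. [2017]. Our lower bounds use only deviations at a single information set.

**Definition 2.** A *gradient query* submits arbitrary real vectors $x,y$ and receives $(Ay,A^\top x)$ exactly. An algorithm knows the tree, the information sets and the chance probabilities, and learns about the payoffs only through queries. A randomized algorithm must succeed with probability at least $1/2$ for every choice of payoffs. We count queries in the worst case.

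Computation between queries is unrestricted. EGT, mirror prox, CFR and CFR+ make $O(1)$ queries per iteration, with or without perturbations. Methods that read the whole payoff table, such as linear programming, are outside the model.

### 2.2 Bayesian Games and Perturbations

In a *Bayesian game*, chance draws a pair of types $(I,J)$. Each player sees only her own type and picks one of at most $m$ actions. The payoff is read from a matrix $U_{IJ}$. The types are the information sets, and $\omega_I$ denotes the probability of type $I$. The Nash gap is the $\omega$-weighted sum of their regrets.

Let $\Gamma_\xi$ be the game $\Gamma$ with every action required to have probability at least $\xi$. For Bayesian games and $\xi\le1/(2m)$, this requirement changes our problem only by constants.

Indeed, the perturbed simplex of a type with $m_I$ actions is the image of the simplex under $T_I=(1-m_I\xi)\mathrm{Id}+\xi\mathbf 1\mathbf 1^\top$. So $\Gamma_\xi$ is itself a Bayesian game, with matrices $T_IU_{IJ}T_J$. Conversely, $T_I^{-1}=(\mathrm{Id}-\xi\mathbf 1\mathbf 1^\top)/(1-m_I\xi)$ has absolute row sums at most $3$. The matrices $T_I^{-1}U_{IJ}T_J^{-1}/9$ therefore define a game whose perturbation is $\Gamma$ scaled by $1/9$. Queries translate one for one. Hence our bounds for Bayesian games also hold for regret measured inside $\Gamma_\xi$, with target accuracy $\epsilon/9$ in the lower bounds.

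## 3 Chains of Information Sets

Our games have *layers* $0,\dots,L$. Player 1 owns the odd layers and Player 2 the even ones. For $1\le k\le L$, *link* $k$ is a game between layers $k-1$ and $k$, and it is played with probability $w_k>0$. In link $k$, layer $k$ wants to match layer $k-1$, which wants to avoid being matched. A player in layer $k$ does not know whether link $k$ or link $k+1$ is being played. Put $w_{L+1}=0$ and $\rho_k=w_{k+1}/w_k$.

Layer $0$ has fixed behavior, and we want to force all the other layers to copy it. If $\rho_k=1-\gamma$, the incentive to copy is only of order $\gamma$. Regret comparable to $\gamma$ then permits a constant error probability, which is far larger than the next layer's incentive. A direct induction on error probabilities therefore fails.

Instead we use the fact that one layer's gain in a link is the next layer's loss. In the following lemma, $u_k$ will be the error of layer $k$, and $c_k$ the interaction between the two errors in link $k$.

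Fix $0<\gamma\le1/4$. Call an index $k\in\{1,\dots,L\}$ *flat* if $\rho_k=1-\gamma$, and *steep* if $\rho_k\le1/8$. The weights are *admissible* if every index is flat or steep, and no steep index has two flat neighbors.

**Lemma 1.** *Let the weights be admissible. Let $u_0=0$ and $c_{L+1}=0$. Suppose that for $1\le k\le L$ we have $u_k\in[0,1]$, $0\le c_k\le2u_{k-1}u_k$, and*
$$(1-\rho_k)u_k-c_k+\rho_kc_{k+1}\le\gamma/16.\tag{1}$$
*Then $u_L\le1/4$.*

*Proof.* Let $\Phi_k=c_k-\gamma u_k/2$, and call $k$ *good* if $\Phi_k\le1/8$. Index $1$ is good because $c_1=0$. We prove three implications, using $\gamma/16\le1/64$.

(a) *If $k$ is flat and good, then $k+1$ is good.* By (1), $(1-\gamma)c_{k+1}\le\Phi_k+1/64$, so $c_{k+1}\le3/16$. If $c_{k+1}\le1/8$, we are done. Otherwise $(u_k+u_{k+1})/2\ge\sqrt{c_{k+1}/2}\ge1/4$, and rearranging (1) gives
$$\Phi_{k+1}-\Phi_k\le\gamma\Big(c_{k+1}+\frac1{16}-\frac{u_k+u_{k+1}}2\Big)\le0 .$$

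(b) *If $k$ is steep and good, then $u_k\le1/4$.* By (1), $\frac78u_k\le c_k+\frac1{64}\le\frac18+\frac18u_k+\frac1{64}$. Thus $u_k\le3/16$.

(c) *If $k$ is steep and $u_{k-1}\le1/4$, then $u_k\le1/24$, and $k+1$ is good when $k<L$.* Here $c_k\le u_k/2$, so (1) gives $\frac38u_k\le\frac1{64}$. It follows that $c_{k+1}\le2u_k\le1/12$.

We now show by induction that every flat index is good and every steep index has $u_k\le1/4$. This holds for $k=1$, by (b). Let $k>1$.

- If $k-1$ is flat, apply (a), followed by (b) when $k$ is steep.
- If $k-1$ and $k$ are both steep, apply (c).
- If $k-1$ is steep and $k$ is flat, then $k-2$ is steep or zero. So $u_{k-2}\le1/4$, and (c) applied to $k-1$ shows that $k$ is good.

Since $\rho_L=0$, index $L$ is steep. ∎

## 4 Lower Bounds for Bayesian Games

In this section $0<\epsilon\le2^{-9}$ and $\gamma=128\epsilon$. Chance selects link $k$ with probability $w_k\propto(1-\gamma)^{k-1}$. These weights are admissible. For $p\le\epsilon^3$, define
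$$L(\epsilon,p)=\Big\lfloor\frac{\log(1/p)}{1536\,\epsilon}\Big\rfloor .$$
We have $w_k\ge\gamma(1-\gamma)^L\ge\gamma e^{-2\gamma L}$ and $2L\le e^{2\gamma L}/\gamma$. So when $L=L(\epsilon,p)$, every link satisfies
$$\frac{w_k}{2L}\ge\gamma^2e^{-4\gamma L}\ge p^{2/3}p^{1/3}=p.\tag{2}$$

### 4.1 Deterministic Algorithms

**Theorem 2.** *Let $\epsilon\le2^{-9}$ and $L\ge1$. Every deterministic algorithm needs at least $L$ queries to find an $\epsilon$-refined profile in Bayesian games with $2L(L+1)$ types and two actions per type. If $p\le\epsilon^3$ and $L=L(\epsilon,p)$, this holds even when every type has probability at least $p$.*

*Proof.* Each layer has $r=2L$ types, and the actions are $\pm1$. After selecting link $k$, chance draws independent uniform types $i$ in layer $k$ and $j$ in layer $k-1$. The claim about type probabilities follows from (2).

The payoffs are specified by vectors $v_1,\dots,v_L\in[-2,2]^r$ with $\|v_k\|_1=r$. If $i$ plays $a$ and $j$ plays $b$, the owner of layer $k$ receives $\frac14v_k(i)v_{k-1}(j)\,ab$. In link $1$ she instead receives $\frac14v_1(i)\,a$.

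Given vectors $x,y$, let $q_k(i)$ be the coordinate of action $+1$ minus that of action $-1$ at type $i$ of layer $k$. Let $\lambda_k=\langle v_k,q_k\rangle/r$ for $1\le k\le L$. Let $\lambda_0$ be the sum of the coordinates of layer $0$ divided by $r$, and let $\lambda_{L+1}=0$. Then
$$x^\top Ay=\frac14\sum_{k=1}^L(-1)^{k-1}w_k\lambda_{k-1}\lambda_k .\tag{3}$$

*Refined profiles.* For a strategy profile, $\lambda_0=1$ and $|\lambda_k|\le1$. At type $i$ of layer $k\ge1$, action $a$ has conditional payoff
$$a\,v_k(i)\,\frac{\lambda_{k-1}-\rho_k\lambda_{k+1}}{4(1+\rho_k)} .$$
Consider the deviation to an action with $a\,v_k(i)=|v_k(i)|$, and average its gain over $i$. In an $\epsilon$-refined profile this gives
$$(1-\lambda_k)(\lambda_{k-1}-\rho_k\lambda_{k+1})\le8\epsilon .$$
Set $u_k=(1-\lambda_k)/2$ and $c_k=2u_{k-1}u_k$ for $k\le L$. The left side above is twice the left side of (1), and $8\epsilon=\gamma/16$. Lemma 1 yields $\lambda_L\ge1/2$.

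*The adversary.* Given at most $L$ vectors in $\mathbb R^r$, some allowed $v$ is orthogonal to all of them. To see this, intersect $[-1,1]^r$ with their orthogonal complement and take a vertex, as in Beck and Fiala [1981]. At least $r-L=r/2$ of its coordinates are $\pm1$. Scaling by a factor of at most $2$ makes its $\ell_1$ norm equal to $r$.

Suppose the algorithm makes $L-1$ queries, and regard its output as query $L$. On receiving query $t$, choose $v_t$ orthogonal to the vectors $q_t$ arising from queries $1,\dots,t$. In the final game, query $t$ then has $\lambda_k=0$ for every $k\ge t$.

By (3), the gradient in layer $k\ge1$ is determined by $(w_k\lambda_{k-1}-w_{k+1}\lambda_{k+1})v_k$, and the gradient in layer $0$ by $\lambda_1$. The answer to query $t$ therefore vanishes beyond layer $t$ and depends only on $v_1,\dots,v_t$. So the adversary can answer consistently with the final game. The output has $\lambda_L=0$ and is not $\epsilon$-refined. ∎

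In particular, at the fixed accuracy $2^{-9}$ and with no restriction on $p$, deterministic algorithms need $\Omega(\sqrt n)$ queries in two-action games with $n$ types. The same Nash gap takes $O(1)$ queries, as shown in Section 6.

### 4.2 Randomized Algorithms

A random query would reveal the vectors $v_k$ up to sign. Against randomized algorithms we instead hide a permutation in each link and mask it with noise. The argument allows a batch of $B\ge1$ queries in each round.

Let $m$ be the least integer $m\ge3$ with $m/\log m\ge400BL^2/\epsilon^2$, and put $\sigma^2=\epsilon^2/(8\log m)$. Let $s_0=1$. For $1\le k\le L$, draw independently:

- a uniform *pointer* $s_k\in\{1,\dots,m\}$;
- a uniform permutation $\pi_k$ of $\{1,\dots,m\}$, with matrix $P_k^0$ given by $P_k^0e_a=e_{\pi_k(a)}$;
- an $m\times m$ matrix $G_k$ of independent standard Gaussians.

Define
$$\Delta_k=\big(e_{s_k}-e_{\pi_k(s_{k-1})}\big)\big(e_{s_{k-1}}-e_{\pi_k^{-1}(s_k)}\big)^\top,\qquad P_k=P_k^0+\Delta_k,\qquad M_k=\tfrac12(P_k+\sigma G_k).$$
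Adding $\Delta_k$ either swaps two columns or does nothing. So $P_k$ is a permutation matrix, and $P_ke_{s_{k-1}}=e_{s_k}$.

In the *pointer game*, each layer is a single type. Type $0$ has only the action $s_0$, and the other types have $m$ actions. If types $k$ and $k-1$ play $a$ and $b$ in link $k$, the owner of type $k$ receives $M_k(a,b)$.

Call the instance *valid* if every entry of every $\sigma G_k$ lies in $[-\epsilon,\epsilon]$. Valid instances have payoffs in $[-1,1]$. By the Gaussian tail bound, validity fails with probability at most $2Lm^2\cdot m^{-4}\le2/m$.

**Lemma 3.** *In a valid pointer game with any admissible weights, every $\epsilon$-refined profile plays $s_L$ at type $L$ with probability at least $3/4$.*

*Proof.* Let $z_k$ be the strategy of type $k$, with $z_0=e_{s_0}$. Put
$$h_k=e_{s_k}-z_k,\qquad u_k=1-z_k(s_k),\qquad c_k=h_k^\top P_kh_{k-1}.$$
The vectors $h_k$ and $P_kh_{k-1}$ have entries $u_k$ and $u_{k-1}$ at position $s_k$. Their other entries are nonpositive and sum to $-u_k$ and $-u_{k-1}$. Hence $0\le c_k\le2u_{k-1}u_k$.

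By switching to $s_k$, type $k$ gains
$$\frac{h_k^\top\big(M_kz_{k-1}-\rho_kM_{k+1}^\top z_{k+1}\big)}{1+\rho_k}\le\epsilon,$$
where the second term is absent for $k=L$. Since $\|h_k\|_1\le2$, the noise contributes at most $\epsilon$ in absolute value. Moreover,
$$h_k^\top P_kz_{k-1}=u_k-c_k,\qquad h_k^\top P_{k+1}^\top z_{k+1}=u_k-c_{k+1}.$$
So the left side of (1) is at most $2(1+\rho_k)\cdot2\epsilon\le\gamma/16$. Apply Lemma 1. ∎

**Lemma 4.** *Suppose that in each round an algorithm may multiply every $M_k$ by $B$ vectors on each side. After $L-1$ rounds, it guesses $s_L$ with probability at most $1/5+1/m$.*

*Proof.* By fixing its random bits, we may assume the algorithm is deterministic. Let $S_{k,t}$ and $R_{k,t}$ be the orthogonal projectors onto the spans of the left and right vectors applied to $M_k$ in rounds $1,\dots,t$. Define
$$\Pi_{k,t}X=X-(\mathrm{Id}-S_{k,t})X(\mathrm{Id}-R_{k,t}).$$
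These maps are orthogonal projections for the Frobenius inner product. Their ranges increase with $t$, and $\Pi_{k,0}=0$. The answers about $M_k$ through round $t$ carry the same information as $\Pi_{k,t}M_k$. Writing $\Pi X=SX+(\mathrm{Id}-S)XR$ shows that
$$\|\Pi_{k,t}X\|_F^2\le\|S_{k,t}X\|_F^2+\|XR_{k,t}\|_F^2 .\tag{4}$$

The projection $\Pi_{k,t}$ is determined by the answers before round $t$, and orthogonal components of a standard Gaussian are independent. By induction on $t$, given the pointers, the permutations and the past answers, the unobserved components of the $G_k$ remain independent standard Gaussians. We can therefore generate the interaction by revealing, in round $t$ and for every $k$,
$$(\Pi_{k,t}-\Pi_{k,t-1})(P_k+\sigma G_{k,t}),$$
where the $G_{k,t}$ are fresh standard Gaussian matrices.

Let $\mathbb P$ be the joint law of the pointers, the permutations and these increments. Let $\mathbb Q$ be the law obtained by using $P_k^0$ in place of $P_k$ whenever $k>t$. Under $\mathbb Q$, the pointers $s_{t+1},\dots,s_L$ are independent of the permutations and the first $t$ rounds. In particular, the guess is correct with probability $1/m$ under $\mathbb Q$.

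The chain rule for relative entropy and the orthogonality of the increments give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\sigma^2}\sum_{k=2}^L\sum_{t<k}\mathbb E_{\mathbb Q}\|(\Pi_{k,t}-\Pi_{k,t-1})\Delta_k\|_F^2=\frac1{2\sigma^2}\sum_{k=2}^L\mathbb E_{\mathbb Q}\|\Pi_{k,k-1}\Delta_k\|_F^2 .$$

Fix $k\ge2$, and condition on the permutations and the first $k-2$ rounds. This fixes $S_{k,k-1}$ and $R_{k,k-1}$, which have rank at most $BL$. Under $\mathbb Q$, the pointers $s_{k-1}$ and $s_k$ remain independent and uniform. So each of the two factors of $\Delta_k$ is a difference of two independent uniform basis vectors.

Such a difference has squared norm at most $2$. Its projection onto a fixed subspace of dimension at most $BL$ has expected squared norm at most $2BL/m$. By (4), $\mathbb E_{\mathbb Q}\|\Pi_{k,k-1}\Delta_k\|_F^2\le8BL/m$. Therefore
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{32BL^2\log m}{\epsilon^2m}\le0.08 .$$
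By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $1/5$. ∎

**Theorem 5.** *Let $\epsilon\le2^{-9}$, $p\le\epsilon^3$, $L=L(\epsilon,p)$ and $B\ge1$. Consider Bayesian games with $L+1$ types, each of probability at least $p$, and at most $m=O(BL^2\epsilon^{-2}\log(BL/\epsilon))$ actions per type. Every randomized algorithm that makes $B$ queries per round needs at least $L$ rounds to find an $\epsilon$-refined profile.*

*Proof.* A gradient query in the pointer game can be answered with one product on each side of each $M_k$. Suppose $L-1$ rounds suffice. Run the algorithm for that many rounds on the random instance, and guess the most likely action of type $L$ in its output. By Lemma 3, the guess is correct with probability at least $\frac12(1-2/m)$. Since $m\ge400$, this contradicts Lemma 4. The type probabilities are at least $p$ by (2). ∎

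## 5 A Lower Bound from Trembles

We now let the players' mistakes generate the decay along the chain. The algorithm controls these probabilities, so the game must force them to be small. The theorem applies to every fully mixed output, and hence to every perturbation and every schedule for decreasing it.

**Theorem 6.** *Let $\epsilon\le2^{-13}$ and $d\ge5$. There is a family of games on a common tree of size polynomial in $d/\epsilon$ with the following properties.*

1. *Each play has at most $d$ player moves and at most one chance move. Every chance outcome has probability at least $\epsilon^2$.*
2. *One query suffices to find an exact Nash equilibrium.*
3. *Every randomized algorithm needs $\Omega(d\,\epsilon^{-1}\log(1/\epsilon))$ queries to find a fully mixed $\epsilon$-refined profile.*

*For $\epsilon=2^{-13}$ the games have no chance moves, and at least $d-3$ queries are needed.*

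*Proof.* Put $\gamma=2048\epsilon\le1/4$ and $K=d-3$. Let $\ell$ be the largest odd integer not exceeding $\log(1/\gamma)/(2\gamma)$. Then $(1-\gamma)^\ell\ge\gamma$ and $\ell=\Theta(\epsilon^{-1}\log(1/\epsilon))$.

Let $k_0=0$, let $k_j=1+(j-1)\ell$ for $1\le j\le K$, and let $L=k_K$. *Segment* $j$ consists of links $k_{j-1}+1,\dots,k_j$. Take a valid instance $M_1,\dots,M_L$ from Section 4.2, with $B=1$ and with $16\epsilon$ in place of $\epsilon$.

*The game.* The players move at steps $0,\dots,K$, with Player 1 at the odd steps. The mover says *stop* or *go*, except that only *stop* is available at step $K$. She does not observe the preceding choice. The rules are as follows.

- While nobody has stopped, play advances to the next step. If the first stop is at step $K$, the game ends with payoff $0$.
- If the first stop is at step $j-1<K$, step $j$ still takes place. If its mover goes, she loses $1/4$ and the game ends. If she also stops, segment $j$ is played.
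- In a segment, chance selects one of its links $k$. The players are told only their own types, $k-1$ and $k$. They play that link of the pointer game with payoffs $M_k/16$.
- In addition, Player 2 pays Player 1 a fee of $3/4$ if she goes at step $0$.

Segment $1$ has a single link. In each later segment, the first link has relative weight $8$, and the $i$-th link has relative weight $(1-\gamma)^{i-2}$ for $2\le i\le\ell$. Every chance probability is then at least $\gamma/(8+1/\gamma)\ge\epsilon^2$.

Since $k_j\equiv j\pmod 2$, a player's type determines the step at which she stopped. So each type is a single information set, and recall is perfect. Payoffs lie in $[-1,1]$, and a play has at most $K+3$ player moves. This proves (1).

*A Nash equilibrium.* One query reveals $M_1e_{s_0}$. Let both players stop at their first steps, let type $1$ play an action maximizing this vector, and complete the strategies arbitrarily. Each player receives at least $-1/16$. Going instead gives Player 1 the payoff $-1/4$, and gives Player 2 at most $-1/2$. This proves (2).

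*Refined profiles.* Take a fully mixed $\epsilon$-refined profile, and let $t_j$ be the probability of going at step $j$, so that $t_K=0$. We claim that $t_j\le8\epsilon$ for all $j$.

At step $0$, stopping is better than going by at least $7/16$, so $t_0\le8\epsilon$. At a step $0<j<K$, the fee is already settled and may be ignored. By Bayes' rule and induction, the opponent has just stopped with probability $1-t_{j-1}\ge7/8$. Going therefore yields at most $-\frac78\cdot\frac14+\frac18\cdot\frac14=-\frac3{16}$, while stopping yields at least $-\frac1{16}$. The regret is at least $t_j/8$, which proves the claim.

Segment $j$ is played with probability $W_j=t_0\cdots t_{j-2}(1-t_{j-1})(1-t_j)>0$. Hence
$$\frac{W_{j+1}}{W_j}\le\frac{t_{j-1}}{1-t_{j-1}}\le10\epsilon .$$
Let $w_k$ be the probability that link $k$ is played. For $1\le j<K$ we get $\rho_{k_j}\le10\epsilon\cdot8/\gamma<1/8$. If $\ell=1$, every index is thus steep. If $\ell\ge3$, then also $\rho_{k_j+1}=1/8$, and all remaining indices below $L$ are flat. In both cases the weights are admissible.

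Conditional on her type, a player faces the pointer game with these weights, scaled by $1/16$. The fee does not affect her regret. Lemma 3 shows that type $L$ plays $s_L$ with probability at least $3/4$.

*Queries.* The sequence-form matrix consists of known terms and one block $\pm M_k/16$, or its transpose, for each link. A query is again answered with one product on each side of each $M_k$. As in Theorem 5, Lemma 4 shows that $L=1+(d-4)\ell$ queries are necessary. This proves (3).

For $\epsilon=2^{-13}$ we have $\ell=1$, so chance has no choice to make and $L=d-3$. ∎

## 6 Smoothing Weighted by Type Probabilities

It remains to show that the bounds of Section 4 are nearly attained. We use the entropy smoothing function with weight $\omega_I$ at type $I$. Under the change of variables in Section 2.2, this is the perturbed entropy of Kroer et al. [2017] with different weights.

For vectors with one block per type, define
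$$\langle h,h'\rangle_\omega=\sum_I\omega_I\langle h_I,h'_I\rangle,\qquad\|h\|^2=\sum_I\omega_I\|h_I\|_1^2,\qquad D(z,z')=\sum_I\omega_I\,\mathrm{KL}(z_I\|z'_I).$$
Pinsker's inequality gives $D(z,z')\ge\frac12\|z-z'\|^2$. On each player's strategy space, the weighted entropy thus has modulus $1$ and range at most $\log m$. By Cauchy–Schwarz, $A$ has operator norm at most $1$. Nesterov's [2005] bound for EGT then gives Nash gap at most $4\log m/(T+1)$ after $T$ iterations, whatever the type probabilities.

For information-set regret we use an entropy-regularized extragradient method. The iteration and its analysis adapt those of Cen et al. [2021] for matrix games.

**Theorem 7.** *Let $0<\epsilon\le1$. In a Bayesian game with at most $m\ge2$ actions per type and type probabilities at least $p$, an $\epsilon$-refined profile can be found deterministically with*
$$O\Big(\frac{\log m}{\epsilon}\,\log\frac{144\log m}{p\,\epsilon^2}\Big)$$
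*queries.*

*Proof.* Let $g_I(z)$ be the vector of conditional payoffs of the actions of type $I$. The map $g$ is linear, and one query evaluates it. The zero-sum property gives $\langle g(h),h\rangle_\omega=0$. Also $\|g_I(h)\|_\infty\le\sum_J\Pr(J\mid I)\|h_J\|_1$, so Jensen's inequality gives
$$\sum_I\omega_I\|g_I(h)\|_\infty^2\le\|h\|^2.\tag{5}$$

Put $\tau=\epsilon/(2\log m)$. By Brouwer's theorem, some profile satisfies $z^*_I\propto\exp(g_I(z^*)/\tau)$ for all $I$. Each of its regrets is at most $\tau\log m=\epsilon/2$.

Start from the uniform profile and iterate $z\mapsto z^+$, where, coordinatewise,
$$\bar z_I\propto\big(z_Ie^{g_I(z)}\big)^{1/(1+\tau)},\qquad z_I^+\propto\big(z_Ie^{g_I(\bar z)}\big)^{1/(1+\tau)} .$$
Up to an additive constant in each block,
$$g(\bar z)-g(z^*)=(1+\tau)\log z^+-\log z-\tau\log z^* .$$
The $\omega$-inner product of this vector with $\bar z-z^*$ is zero. For any positive profile $a$, the quantity $\langle\log a,\bar z-z^*\rangle_\omega$ equals $D(z^*,a)-D(\bar z,a)$ plus a term independent of $a$. The coefficients above sum to zero, so
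$$(1+\tau)D(z^*,z^+)=D(z^*,z)+(1+\tau)D(\bar z,z^+)-D(\bar z,z)-\tau D(\bar z,z^*).$$

We have $z_I^+\propto\bar z_I\exp\big(g_I(\bar z-z)/(1+\tau)\big)$. Hoeffding's lemma and (5) therefore give
$$(1+\tau)D(\bar z,z^+)\le\tfrac12\|\bar z-z\|^2\le D(\bar z,z).$$
Thus $D(z^*,z)$ shrinks by a factor $1+\tau$ in each iteration. Initially it is at most $2\log m$. After $t$ iterations, every type satisfies
$$\|z_I-z_I^*\|_1^2\le\frac{4\log m}{p}(1+\tau)^{-t}.$$

This is at most $(\epsilon/6)^2$ once $t\ge(1+1/\tau)\log(144\log m/(p\epsilon^2))$. The regret $\max_ag_I(z)_a-\langle g_I(z),z_I\rangle$ is then within $3\cdot\epsilon/6$ of its value at $z^*$, so it is at most $\epsilon$. ∎

For $\epsilon\le2^{-9}$ and $p\le\epsilon^3$, Theorems 2 and 7 show that the deterministic complexity in two-action Bayesian games is $\Theta(\epsilon^{-1}\log(1/p))$. Theorem 5 with $B=1$ is tight up to a factor $O(\log m)$, which is logarithmic in the bound itself.

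## 7 Conclusion and future research

A Nash-gap guarantee gives low regret at an information set of probability $p$ at a cost proportional to $1/p$. In Bayesian games this cost can be lowered to $\log(1/p)$, and no gradient-based method does better in the worst case. The obstruction persists when the small probabilities arise from mistakes, even in games whose exact Nash equilibria are easy to find.

Our randomized bound uses many actions, and we do not know whether randomization helps when each type has only two. We also leave open whether the factor $\log m$ in Theorem 7 is necessary. Finally, our upper bound covers only Bayesian games, so we do not claim that the dependence on depth in Theorem 6 is optimal.

## References

- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.
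- M. Bernasconi, A. Marchesi and F. Trovò. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.
- S. Cen, Y. Wei and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.
- G. Farina and N. Gatti. Extensive-form perfect equilibrium computation in two-player games. *AAAI*, 2017.
- G. Farina, C. Kroer and T. Sandholm. Regret minimization in behaviorally-constrained zero-sum games. *ICML*, 2017.
- S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.
- A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
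- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).
- C. Kroer, G. Farina and T. Sandholm. Smoothing method for approximate extensive-form perfect equilibrium. *IJCAI*, 2017.
- P. B. Miltersen and T. B. Sørensen. Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory*, 2010.
- S. Morris, R. Rob and H. S. Shin. p-Dominance and belief potential. *Econometrica*, 1995.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM Journal on Optimization*, 2005.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.
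- H. Ren, X. Sun, T. Ma, J. Zhang and X. Wang. Last-iterate convergence in adaptive regret minimization for approximate extensive-form perfect equilibrium. arXiv:2508.07699, 2025.
- A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 1989.
- R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 1975.
- B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.
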